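# A short proof of a corrected convergence theorem for reduced model reconstruction of stable network systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sato's customized cyclic block proximal gradient method improves a reduced model of a stable network system in the $H^2$ norm. We give a short, self-contained proof of its convergence theorem, in a corrected form. Assume that the initial reduced state matrix is stable and diagonalizable, that the iterates stay in a compact subset of the domain, and that one step size accounts for transient growth. The last requirement leaves the method unchanged for normal state matrices. Then every limit point with a nonzero output matrix is stationary, and every limit point has the transfer function of a stationary point. One time-domain integral gives all three Lipschitz constants, and one elementary lemma gives stationarity. Three examples show that the original statement is false when read literally and that none of the corrections can be omitted.

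**Index Terms**—Block proximal gradient method, convergence analysis, model reduction

## I. INTRODUCTION

Clustering and Kron reduction replace a large network system

$$\dot x=Ax+Bu,\qquad y=Cx \tag{1}$$

by a small model $(A_r,B_r,C_r)$ that retains its interconnection structure. Sato [1] proposed to improve such a model by optimizing $B_r$, $C_r$, and a scalar shift $\alpha$ of $A_r$. The algorithm takes several proximal gradient steps in $B_r$, several in $C_r$, and one in $\alpha$, followed by a random search in $\alpha$. The main result, [1, Theorem 3], concerns stable and diagonalizable state matrices. It asserts that a generated sequence lying in a compact subset of the domain converges to a stationary point. Its proof addresses the stationarity of limit points.

That proof has two parts. The first obtains block Lipschitz constants from gradient formulas, explicit solutions of four Sylvester equations, and estimates of cubed resolvents. The second passes from partial gradient mappings to the full gradient mapping, using Lemmas 11.9, 11.11, 11.13 and Theorems 6.42, 10.7 of [2]. A later paper [3] treats a different algorithm for positive systems. It differentiates the four Sylvester equations and then invokes the convergence theory of [4].

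The general argument closest to ours is the analysis of block upper-bound minimization by Razaviyayn, Hong, and Luo [5, Theorems 1 and 2], from which we take the idea of passing to the limit in the majorizing model. Their block theorem assumes continuous models with unique minimizers in all blocks but one, and it does not include the random search. Here the convex terms are only lower semicontinuous and the Lipschitz constants can tend to zero. We measure stationarity by a block version of Fukushima's regularized gap function [6], or of the gap between an objective and its forward-backward envelope [7]. The observation that extra descent moves are harmless goes back to Zangwill's spacer steps [8].

This paper makes three contributions.

(i) We obtain the three Lipschitz constants by differentiating the standard impulse-response formula for the $H^2$ error twice. No matrix equation is needed.

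(ii) We prove the corrected convergence theorem (Theorem 1) without gradient mappings, nonexpansiveness of proximal mappings, or any cited convergence result.

(iii) We show that the literal statement of [1, Theorem 3] is false. Theorem 1 departs from it in the following three ways, each supported by a counterexample.

- For non-normal state matrices, the Lipschitz constant for $\alpha$ may have to be enlarged (Example 1).
- Convergence must be understood in terms of limit points (Example 2).
- At a limit point with $C_r=0$, the matrix $B_r$ may have to be replaced by the limit of its next update (Example 3). This does not change the transfer function.

Theorem 1 covers every case to which the argument of [1] applies, as explained in Remarks 1 and 2.

Section II recalls the problem. Sections III and IV contain the whole proof. Section V gives the counterexamples, which the proof does not use, and Section VI concludes.

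**Notation:** For real matrices, $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The indicator function $\mathcal I_S$ is $0$ on $S$ and $+\infty$ elsewhere. For a convex function $g$, $\operatorname{dom}g$ is the set where it is finite and $\partial g$ is its subdifferential.

## II. PROBLEM SETTING

### A. Assumption

Let $A\in\mathbb R^{n\times n}$ be stable, $B\in\mathbb R^{n\times m}$, and $C\in\mathbb R^{p\times n}$. Let the initial reduced matrix $\bar A_r\in\mathbb R^{r\times r}$ be stable and diagonalizable:

$$\bar A_r=\sum_{j=1}^r\mu_jv_jw_j^\top,\qquad w_i^\top v_j=\delta_{ij},\qquad 0>\operatorname{Re}\mu_1\ge\dots\ge\operatorname{Re}\mu_r .$$

Unlike [1], we do not require $A$ to be diagonalizable. Fix constants $\kappa,\kappa_r$ such that

$$\|e^{At}\|_2\le\kappa,\qquad \|e^{\bar A_rt}\|_2\le\kappa_r e^{t\operatorname{Re}\mu_1}\qquad(t\ge0). \tag{2}$$

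Such constants always exist: $e^{At}$ is bounded, and $\kappa_r=\sum_j\|v_jw_j^\top\|_2$ is admissible.

### B. Optimization problem

Fix $\epsilon>0$, and put $S_\alpha:=(-\infty,-\operatorname{Re}\mu_1-\epsilon]$ and $A_r:=\bar A_r+\alpha I_r$. The variable is

$$M=(\alpha,B_r,C_r)\in\mathbb R\times\mathbb R^{r\times m}\times\mathbb R^{p\times r}.$$

We label its blocks by $i\in\{\alpha,B,C\}$ and write $M_{[i]}$ for block $i$. Let $G$ and $G_r$ be the transfer functions of (1) and of $(A_r,B_r,C_r)$. For $\alpha<-\operatorname{Re}\mu_1$, define

$$f(M):=\tfrac12\|G-G_r\|_{H^2}^2-\tfrac12\|G\|_{H^2}^2 ,$$

and set $f:=+\infty$ otherwise. Let $g(M):=g_\alpha(\alpha)+g_B(B_r)+g_C(C_r)$, where $g_\alpha:=\mathcal I_{S_\alpha}$ and $g_B,g_C$ are proper, lower semicontinuous, convex functions with values in $[0,+\infty]$.

**Problem 1:** Minimize $h:=f+g$.

A point $M\in\operatorname{dom}g$ is *stationary* if $-\nabla f(M)\in\partial g(M)$. Since $g$ is separable, this means that

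$$-\nabla_if(M)\in\partial g_i(M_{[i]}) \tag{3}$$

for each of the three blocks.

## III. THEORETICAL ANALYSIS

Let $K(t):=Ce^{At}B$ and $K_r(t):=e^{\alpha t}C_re^{\bar A_rt}B_r$ be the impulse responses. By Parseval's theorem,

$$f(M)=\int_0^\infty\Big(\tfrac12\|K_r(t)\|^2-\langle K_r(t),K(t)\rangle\Big)\,dt. \tag{4}$$

For $\alpha<-\operatorname{Re}\mu_1$, the integrand and its derivatives in $M$ decay exponentially in $t$, locally uniformly in $M$. Hence $f$ is smooth there, and we may differentiate under the integral sign.

The Gramians of the reduced model are

$$P=\int_0^\infty e^{A_rt}B_rB_r^\top e^{A_r^\top t}dt,\qquad Q=\int_0^\infty e^{A_r^\top t}C_r^\top C_re^{A_rt}dt.$$

With $\rho:=\sum_j\|C_rv_j\|\,\|B_r^\top w_j\|$, define

$$L_B:=\|Q\|,\qquad L_C:=\|P\|,\qquad L_\alpha:=\frac{\rho}{\epsilon^3}\Big(\frac{\kappa_r}{2}\|B_r\|_2\|C_r\|_2+2\kappa\|B\|_2\|C\|_2\Big). \tag{5}$$

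Each $L_i$ is continuous in $M$ and independent of block $i$. Moreover, $L_B=0$ exactly when $C_r=0$, and $L_C=0$ exactly when $B_r=0$.

**Lemma 1:** If $\alpha\in S_\alpha$, the second derivative of $f$ at $M$ along any unit direction in block $i$ has absolute value at most $L_i(M)$.

**Proof:** Since $K_r$ is linear in $B_r$, the second derivative of (4) along a unit direction $\Delta$ in that block is

$$\int_0^\infty\|C_re^{A_rt}\Delta\|^2dt=\langle\Delta,Q\Delta\rangle\in[0,L_B].$$

The block $C_r$ is treated in the same way. Since $\partial K_r/\partial\alpha=tK_r$,

$$\frac{\partial^2f}{\partial\alpha^2}=\int_0^\infty t^2\langle K_r,\,2K_r-K\rangle\,dt .$$

The expansion $K_r=\sum_je^{(\mu_j+\alpha)t}(C_rv_j)(B_r^\top w_j)^\top$ gives $|\langle K_r,Z\rangle|\le\rho e^{-\epsilon t}\|Z\|_2$ for every $Z$. Thus, by (2),

$$\Big|\frac{\partial^2f}{\partial\alpha^2}\Big|\le\rho\int_0^\infty t^2\Big(2\kappa_r\|B_r\|_2\|C_r\|_2\,e^{-2\epsilon t}+\kappa\|B\|_2\|C\|_2\,e^{-\epsilon t}\Big)dt=L_\alpha ,$$

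where we used $\int_0^\infty t^2e^{-at}dt=2/a^3$. □

**Remark 1:** The constants $L_B$ and $L_C$ are those of [1]. The estimates in the proof of [1, Theorem 2] produce $L_\alpha$ with $(\kappa,\kappa_r)=(n,r)$. They use the claim that the rank-one spectral projectors of $A$ and $\bar A_r$ have norm at most one. When this claim holds, $(n,r)$ satisfies (2), so our results apply to the algorithm of [1] unchanged. However, a projector of norm one is orthogonal, so the claim holds only for normal matrices. For these, even $\kappa=\kappa_r=1$ is admissible, which removes the factor $n$ from the step size.

## IV. ALGORITHM AND ITS PROPERTIES

### A. Algorithm

When $L_i(M)>0$, let $T_iM$ be the result of one proximal gradient step in block $i$. That is, $M_{[i]}$ is replaced by the unique minimizer of

$$z\mapsto g_i(z)+\langle\nabla_if(M),z-M_{[i]}\rangle+\frac{L_i(M)}2\|z-M_{[i]}\|^2. \tag{6}$$

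The method of [1] can then be written as follows, where $B_k$ and $C_k$ denote the iterates of $B_r$ and $C_r$.

**Algorithm 1.** Fix integers $N_B,N_C,N_\alpha\ge1$, a number $\gamma>0$, and an initial point $M_0$. Given $M_k=(\alpha_k,B_k,C_k)$:

1. Compute $M_k'=(\alpha_k,B_{k+1},C_k):=T_B^{N_B}M_k$.
2. Compute $M_k''=(\alpha_k,B_{k+1},C_{k+1}):=T_C^{N_C}M_k'$.
3. Compute $(\hat\alpha,B_{k+1},C_{k+1}):=T_\alpha M_k''$.
4. Draw $N_\alpha$ uniform samples from $[\hat\alpha,\max S_\alpha]$ if $\nabla_\alpha f(M_k'')<0$, and from $[\hat\alpha-\gamma,\hat\alpha]$ otherwise.
5. Let $\alpha_{k+1}$ minimize $f(\cdot,B_{k+1},C_{k+1})$ among $\hat\alpha$ and the samples.

As in [1], speaking of a generated sequence presupposes that every step is defined, that is, that each $L_i$ used is positive. We assume no uniform lower bound.

### B. Global convergence property

For $M\in\operatorname{dom}g$ and $z\in\operatorname{dom}g_i$, the decrease predicted by the model (6) is

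$$\varphi_i(M,z):=g_i(M_{[i]})-g_i(z)-\langle\nabla_if(M),z-M_{[i]}\rangle-\frac{L_i(M)}2\|z-M_{[i]}\|^2 .$$

Put $D_i(M):=\sup_z\varphi_i(M,z)$. Since $\varphi_i(M,M_{[i]})=0$, we have $D_i\ge0$.

**Lemma 2:** Let $M\in\operatorname{dom}g$.

(i) If $L_i(M)>0$, then $\;h(M)-h(T_iM)\ge D_i(M)\ge\frac12L_i(M)\|T_iM-M\|^2$.

(ii) If $X_k\in\operatorname{dom}g$, $X_k\to M$, and $D_i(X_k)\to0$, then $M$ satisfies (3) in block $i$.

**Proof:** (i) The new block $z^+$ maximizes $\varphi_i(M,\cdot)$. Lemma 1 and Taylor's theorem give $h(M)-h(T_iM)\ge\varphi_i(M,z^+)=D_i(M)$. The second inequality holds because $\varphi_i(M,\cdot)$ is $L_i(M)$-strongly concave and vanishes at $M_{[i]}$.

(ii) Each function $\varphi_i(\cdot,z)$ is lower semicontinuous, so $\varphi_i(M,z)\le\lim D_i(X_k)=0$ for all $z\in\operatorname{dom}g_i$. Replace $z$ by $M_{[i]}+t(z-M_{[i]})$, use the convexity of $g_i$, divide by $t$, and let $t\downarrow0$. This gives

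$$g_i(z)\ge g_i(M_{[i]})-\langle\nabla_if(M),z-M_{[i]}\rangle,$$

which is (3). □

**Theorem 1:** Let $A$ and $\bar A_r$ be stable, let $\bar A_r$ be diagonalizable, and let the constants in (5) satisfy (2). Let $\{M_k\}$ be generated by Algorithm 1, with any initial point and any outcome of the sampling, and suppose that it lies in a compact subset of $\operatorname{dom}g$.

(i) Every limit point $(\alpha^*,B^*,C^*)$ of $\{M_k\}$ with $C^*\ne0$ is a stationary point of Problem 1. If $\{M_k\}$ converges, its limit is stationary even when $C^*=0$.

(ii) Every limit point of $\{M_k'\}$ is stationary, and every limit point of $\{M_k\}$ has the same transfer function as one of them.

**Proof:** By Lemma 2(i) and the choice of $\alpha_{k+1}$, no step increases $h$. Since $h\ge-\frac12\|G\|_{H^2}^2$, we have $\delta_k:=h(M_k)-h(M_{k+1})\to0$. Applying Lemma 2(i) to the first step in each block gives

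$$D_B(M_k)+D_C(M_k')+D_\alpha(M_k'')\le\delta_k. \tag{7}$$

The repeated steps within a block share one constant $L_i$, so each has length at most $(2\delta_k/L_i)^{1/2}$. Hence

$$L_B(M_k)\|B_{k+1}-B_k\|^2\le2N_B^2\delta_k,\qquad L_C(M_k')\|C_{k+1}-C_k\|^2\le2N_C^2\delta_k. \tag{8}$$

Pass to any subsequence along which

$$M_k\to M^*=(\alpha^*,B^*,C^*),\qquad M_k'\to M'=(\alpha^*,B',C^*).$$

By compactness, every limit point of either sequence arises in this way. Both limits lie in $\operatorname{dom}g$, which is a product set. We verify (3) at $M'$.

*Block $C$.* This follows from (7) and Lemma 2(ii).

*Block $\alpha$.* If $B'\neq0$, then $L_C(M')>0$. So (8) gives $M_k''\to M'$, and (7) and Lemma 2(ii) apply. If $B'=0$, then $-\nabla_\alpha f(M')=0\in\partial g_\alpha(\alpha^*)$.

*Block $B$.* If $C^*\ne0$, then $L_B(M^*)>0$. So (8) gives $M'=M^*$, and (7) and Lemma 2(ii) apply. If $C^*=0$, then $f$, $\nabla_Bf$, and $L_B$ vanish at both $M^*$ and $M'$. For each $z\in\operatorname{dom}g_B$, the inequality $h(M_k)-h(M_k')\ge\varphi_B(M_k,z)$ therefore reads

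$$g_B(B_{k+1})\le g_B(z)+o(1).$$

By lower semicontinuity, $B'$ minimizes $g_B$, which is (3).

Thus $M'$ is stationary. If $C^*\neq0$, or if the whole sequence converges, then $M^*=M'$, which proves (i). If $C^*=0$, both points have transfer function zero, which completes the proof of (ii). □

**Remark 2:** The argument of [1] relies on a positive lower bound $L_{\min}$ for the block Lipschitz constants. Such a bound already excludes limit points with $B^*=0$ or $C^*=0$.

**Remark 3:** The case $C^*=0$ cannot occur once $h(M_k)<\inf g$ for some $k$. Indeed, $h(M^*)\le h(M_k)$, while $h=g$ wherever $C_r=0$. When $g_B$ and $g_C$ are indicator functions, this condition says only that some iterate has relative $H^2$ error below one. The experiments in [1] satisfy it and use symmetric state matrices.

## V. COUNTEREXAMPLES

In all three examples, $A$ is stable and diagonalizable, the iterates lie in a compact subset of $\operatorname{dom}g$, and $(\kappa,\kappa_r)=(n,r)$ as in [1]. Thus all hypotheses of [1, Theorem 3] hold.

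Take $r=1$ and $\bar A_r=-1$, and write $\lambda:=1-\alpha\ge\epsilon$, $b:=B_r^\top$, and $c:=C_r$. Then (4) becomes

$$f=\frac{\|b\|^2\|c\|^2}{4\lambda}-c^\top G(\lambda)b, \tag{9}$$

and $T_B$ and $T_C$ minimize $h$ exactly in their blocks. With $f':=\partial f/\partial\lambda$, step 3 gives $\hat\lambda=\max\{\epsilon,\lambda-f'/L_\alpha\}$. The samples lie in $[\epsilon,\hat\lambda]$ if $f'>0$, and in $[\hat\lambda,\hat\lambda+\gamma]$ otherwise.

### A. Non-normal state matrix

**Example 1:** Let $m=p=1$, $g_B=g_C=\mathcal I_{\{1\}}$, $\epsilon=1$, $\lambda_0=1$, and, for $\theta>0$,

$$A=\begin{pmatrix}0&1&0\\0&0&\theta\\-10/\theta&-17/\theta&-8\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad C=\begin{pmatrix}0&1&0\end{pmatrix}.$$

Then $G(s)=\theta s/((s+1)(s+2)(s+5))$, while $L_\alpha=13/2$ does not depend on $\theta$. From

$$\frac{sG'(s)}{G(s)}=1-\frac s{s+1}-\frac s{s+2}-\frac s{s+5}$$

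we obtain $G'(1)=0$ and $G'<0$ on $(1,\infty)$. Hence $f'(1)=-1/4$, and $\lambda=1$ is followed by a point of $J:=[27/26,\,27/26+\gamma]$. For large $\theta$, we have $f'(\lambda)\ge L_\alpha\lambda$ on $J$, so every point of $J$ is followed by $\lambda=1$.

Every run therefore alternates between $1$ and $J$, and none of these points is stationary. So condition (2) cannot be dropped.

### B. Nonconvergence of the whole sequence

In the next two examples, $G$ is strictly proper with simple negative poles. We realize it with a diagonal $A$, so that (2) holds. Both examples use particular outcomes of the sampling. They refute statements about every generated sequence, and we make no claim about almost sure behavior.

**Example 2:** Let $m=p=1$, $g_B=g_C=\mathcal I_{\{1\}}$, $\epsilon=1/2$, $\gamma=2$, and

$$G(s)=\frac1{4s}+\frac38-\frac38\cdot\frac{(s-1)^2(s-2)^2}{s(s+1)(s+2)(s+3)},$$

in which the pole at zero cancels. By (9), the minimizers of $f$ are $\lambda=1$ and $\lambda=2$. Lemma 1, with $2/3$ in place of $\epsilon$, gives $|f''|<L_\alpha$ on $[2/3,\infty)$.

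Suppose that $\lambda_k$ lies just outside $[1,2]$. Then $\hat\lambda$ lies strictly between $\lambda_k$ and the nearer endpoint, so $f(\hat\lambda)>\min f$. The sampling interval contains a neighborhood of the other endpoint. The samples may therefore fall just outside that endpoint and have smaller values than $f(\hat\lambda)$. Repeating this gives a run that alternates between neighborhoods of $1$ and $2$ and does not converge.

### C. Limit points with zero output matrix

**Example 3:** Let $m=3$, $p=2$, $\gamma=2$, and

$$q(s):=\prod_{j=1}^5(s+j),\qquad \chi(s):=\frac{12s}{(s+1)(s+2)},\qquad \psi(s):=\frac{(s-1)^2(s-2)^2}{q(s)}.$$

Note that $\chi(1)=\chi(2)=2$. Define

$$G=\begin{pmatrix}\chi&\psi&-3\psi\\0&1/q&-s/q\end{pmatrix},\qquad g_B(u,y,w)=\tfrac12u^2+\mathcal I_{\{1\}}(w),\qquad g_C(c)=\|c\|^{3/2}.$$

Suppose that $\lambda_k=\lambda$ lies outside $[1,2]$ at a small distance $d>0$, and that $c_k=(\tau,0)$ with $\tau=2\psi(\lambda)=\Theta(d^2)$. We show that this situation can recur at the other endpoint, with distance $O(d^2)$. The implied constants do not depend on $\epsilon$.

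By (9), step 1 gives

$$b_{k+1}=(u,\lambda,1),\qquad u=\frac{\tau\chi(\lambda)}{1+\tau^2/(2\lambda)}.$$

Hence $G(\lambda)b_{k+1}=(\zeta,0)$ with $\zeta=\tau\big(4+\frac{\lambda-3}2+o(1)\big)>0$. Step 2 gives $c_{k+1}=(\tau_+,0)$, where $\tau_+>0$ and $\frac32\sqrt{\tau_+}\le\zeta$. Thus $\tau_+=O(d^4)$. With these two blocks fixed, the objective as a function of the remaining variable $s$ satisfies

$$\frac{f(s)}{\tau_+}=(3-\lambda)\psi(s)-u\chi(s)+\frac{\tau_+\|b_{k+1}\|^2}{4s}. \tag{10}$$

So $f'(\lambda)/\tau_+=(3-\lambda)\psi'(\lambda)+O(d^2)$. This has absolute value $\Theta(d)$, and it is negative for $\lambda<1$ and positive for $\lambda>2$. Since $L_\alpha\ge2n\|B\|_2\|C\|_2\,\tau_+/\epsilon^3$, we can fix $\epsilon<1/2$ so small that $|\hat\lambda-\lambda|\le d/2$ for all small $d$. Then $\psi(\hat\lambda)=\Theta(d^2)$.

Let $\lambda_+$ be the point just outside the other endpoint of $[1,2]$ with $2\psi(\lambda_+)=\tau_+$. Its distance from that endpoint is $O(d^2)$, and it lies in the sampling interval. By (10) and $\chi(1)=\chi(2)$,

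$$\frac{f(\hat\lambda)-f(\lambda_+)}{\tau_+}=(3-\lambda)\psi(\hat\lambda)+O(d^3)>0 .$$

If the samples equal $\lambda_+$, then $\lambda_{k+1}=\lambda_+$, as claimed.

Starting with small $d$ and $b_0=(0,0,1)$, we obtain a run whose limit points $(\lambda,b,c)$ are

$$\big(1,(0,2,1),0\big)\qquad\text{and}\qquad\big(2,(0,1,1),0\big).$$

At both points, the second entry of $\nabla_cf=-G(\lambda)b$ is nonzero, whereas $\partial g_C(0)=\{0\}$. Neither is stationary, so the condition $C^*\ne0$ in Theorem 1(i) cannot be removed.

## VI. CONCLUSION

The convergence analysis of the reconstruction method of [1] reduces to two short lemmas. The first bounds the curvature of the $H^2$ error in the time domain. The second shows that the decrease predicted by a proximal model controls both the step length and stationarity. With constants satisfying (2) and iterates in a compact subset of the domain, every limit point with nonzero output matrix is stationary, and so is every limit point of the iterates taken just after the $B_r$ update. Whether the whole sequence converges with probability one under suitable conditions on $g_B$ and $g_C$ is not settled here.
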